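# Linear or Exponential: The Cost of Black-Box Worst-Case Reward Certification on Diagonalizable Hyperbolic Linear Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

CROP-LoRe (Wu et al., 2022) certifies the worst-case cumulative reward of a policy by searching the states that an observation attack can reach. We ask whether a better certifier, policy or action set could make such certificates cheap. We study survival tasks on linear plants $s_{t+1}=As_t+u_t+w_t$ with a random initial state. Policies are deterministic and memoryless, with a finite action set that does not grow with the horizon $H$. Certifiers must be sound for arbitrary transition oracles, and arithmetic is exact.

For diagonalizable $A$ with no eigenvalue of modulus one, we prove a dichotomy. Suppose that some power of $A$ satisfies the *Perron condition*, an arithmetic condition on its unstable eigenvalues. Then, for small attack and noise radii and a suitably designed action set and policy, CROP-LoRe certifies full reward with $O(H)$ queries. Otherwise, for every action set, policy and certifier, $q$ queries certify reward at most $O(\log q)$ on most seeds. For example, the scalar gain $3+\sqrt2$ has linear cost and the gain $3-\sqrt2$ has exponential cost, while the two plants controlled together have linear cost.

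## 1 Introduction

A worst-case reward certificate guarantees that no bounded attack on an agent's observations can push its return below a stated value. The CROP framework (Wu et al., 2022) obtains one by bounding the actions an attacker can induce at each state and searching the resulting tree. The algorithm, CROP-LoRe, needs only a simulator with backtracking. It memoizes visited states, so its cost is governed by the number of *distinct* states it meets. Wu et al. identify this number as the bottleneck and suggest that a sound method which knows nothing about the environment may be unable to avoid it.

A large tree does not settle the matter, because branches can merge. A policy might undo the effect of every attacked action, leaving few states to check. This raises two questions. *Can a policy be designed so that its reward is cheap to certify? Which property of the environment decides this?*

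We answer both for linear plants under the spectral assumptions above. The deciding property concerns the Galois conjugates of the unstable eigenvalues. Up to taking a power of $A$, it is the condition found by Thurston (1989) and Kenyon and Solomyak (2010) for self-affine tilings.

**Technical Contributions.**

- We observe that the number of attack-reachable states bounds the cost of every sound black-box certifier from below, on each instance (Lemma 1).
- If a power of $A$ is Perron, we construct a finite action set and a stationary policy with a bounded number of reachable states per step (Theorem 1). This requires full actuation, small radii, a diagonalizable unstable part and no eigenvalue of modulus one.
- If the unstable part is diagonalizable and no power of $A$ is Perron, we prove an exponential lower bound for every fixed finite action set and all deterministic memoryless policies, including time-dependent ones (Theorem 2). Eigenvalues of modulus one are allowed here if the plant has process noise.

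## 2 Preliminaries

**Linear Plants.** Let $|\cdot|$ be the Euclidean norm and $\mathbb B$ its open unit ball. The state evolves in $\mathbb R^N$ by
$$s_{t+1}=As_t+u_t+w_t,\qquad u_t\in U,$$
where $U\subset\mathbb R^N$ is finite. The initial state is uniform on $\nu\mathbb B$, with $\nu>0$. In the *disturbed* plant, the $w_t$ are independent and uniform on $\nu\mathbb B$. In the *undisturbed* plant, they vanish.

As in CROP's experiments, fixing the *seed* $(s_0,w_0,w_1,\dots)$ makes the environment deterministic. The cumulative reward is the survival time
$$J=\min\big(H,\ \inf\{t:|s_t|>R\}\big).$$
For convenience, the dynamics continue after the state leaves the safe ball.

Write $\mathbb R^N=X\oplus Y$, where the invariant subspaces $X$ and $Y$ carry the eigenvalues of modulus greater than one and at most one, respectively. Subscripts $X,Y$ denote components, and $A_X$ is the *unstable part* of $A$. We call $A$ *hyperbolic* if no eigenvalue has modulus one. Diagonalizability is over $\mathbb C$.

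**Local Smoothing and CROP-LoRe.** Given $Q$ with values in $[0,1]$, CROP acts greedily on $\widetilde Q(s,u)=\mathbb E\,Q(s+\sigma\zeta,u)$, where $\zeta\sim\mathcal N(0,I_N)$. At radius $\varepsilon$, its search discards action $u$ when
$$\frac\sigma2\Big(\Phi^{-1}\big(\max_{u'}\widetilde Q(s,u')\big)-\Phi^{-1}\big(\widetilde Q(s,u)\big)\Big)>\varepsilon. \tag{1}$$
It expands the other actions and returns the smallest reward found.

**The Perron Condition.** Let $\operatorname{mult}(\lambda,A)$ denote algebraic multiplicity, equal to zero if $\lambda$ is not an eigenvalue. We call $A$ *Perron* if every eigenvalue $\lambda$ with $|\lambda|>1$ is an algebraic integer and
$$\operatorname{mult}(\gamma,A)\ge\operatorname{mult}(\lambda,A)\quad\text{for every Galois conjugate $\gamma$ of $\lambda$ with }|\gamma|\ge|\lambda|.$$
We call $A$ *eventually Perron* if $A^p$ is Perron for some integer $p\ge1$.

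## 3 Black-Box Certification of the Cumulative Reward

A *policy* is a sequence of maps $\pi_t:\mathbb R^N\to U$. It is *stationary* if $\pi_t$ does not depend on $t$. The greedy policy of every smoothed Q-function has this form. The attacker may add any $\delta_t\in\varepsilon\mathbb B$ to each observation. Using closed balls instead only changes constants.

**Definition 1 (Reachable states and worst-case reward).** An action is *feasible* at $(t,s)$ if it lies in $\pi_t(s+\varepsilon\mathbb B)$. A *word*, meaning a sequence of actions, is feasible if each action is feasible when played. For a fixed seed, $\mathcal S_t$ is the set of states reached by feasible words of length $t$, and $\underline J$ is the smallest reward of a feasible word of length $H$.

**Definition 2 (Black-box certifier).** A certifier is a randomized algorithm that knows $\pi,s_0,\varepsilon,R,H$ and queries a transition oracle $\Gamma:(t,s,u)\mapsto s'$. It is *sound* if, for every oracle, its output exceeds that oracle's $\underline J$ with probability at most $1/4$. It *certifies reward $n$* on an instance if it outputs at least $n$ with probability at least $1/2$.

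**Lemma 1 (Cost of certification).** *If a sound certifier certifies reward $n\ge2$ on an instance using at most $q$ queries, then $\underline J\ge n$ and $|\mathcal S_{n-1}|\le4q$.*

The proof is in Appendix A.1. Conversely, memoized search computes $\underline J$ with at most $|U|\sum_{t<H}|\mathcal S_t|$ queries. The question is therefore how small a safe policy can make $\mathcal S_t$.

## 4 Certification at Linear Cost for Eventually Perron Plants

**Theorem 1 (Linear upper bound).** *Let $A$ be hyperbolic and eventually Perron, with $A_X$ diagonalizable. There is $C=C(A)$ such that, for each $R>0$, some finite $U\subset\mathbb R^N$ and stationary policy $\pi$ have the following properties. They hold for all $0<\varepsilon,\nu\le R/C$, all horizons, and all seeds of either plant.*

1. *$\underline J=H$, and $|\mathcal S_t|\le C$ for all $t$.*
2. *With $Q(s,u)=\mathbf 1\{\pi(s)=u\}$, exact smoothing expectations and sufficiently small $\sigma$, memoized CROP-LoRe at radius $\varepsilon$ visits at most $C$ states per step. It certifies reward $H$ for the smoothed policy.*

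*Proof Sketch.* We embed the unstable dynamics in an integer matrix, so that the accumulated control is the projection of a lattice point. Its hidden coordinates may also expand, and the policy cannot observe them. The Perron condition makes them expand more slowly than the visible coordinates. We use this gap to build a sequence of Lipschitz graphs, independent of the attack, each obtained from the previous one by a local rule. A finite automaton keeps the lattice point near the current graph, where only boundedly many points are compatible with safety. Finally, we store the automaton's memory in the state. The full proof is in Appendix A.2.

## 5 An Exponential Lower Bound for the Remaining Plants

**Theorem 2 (Exponential lower bound).** *Assume one of the following:*

*(I) some eigenvalue of $A_X$ is not an algebraic integer;*

*(II) $A_X$ is diagonalizable and $A$ is not eventually Perron.*

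*Fix a finite $U$ and $\varepsilon,\nu,R>0$. There are $c,C>0$, depending only on $(A,U,\varepsilon,\nu,R)$, such that every policy on the disturbed plant satisfies*
$$\Pr_{\rm seed}\big[\underline J\ge n\ \text{ and }\ |\mathcal S_{n-1}|\le m\big]\le Cm\,e^{-cn}\qquad(2\le n\le H,\ m\ge1). \tag{2}$$
*If $A$ is hyperbolic, the same holds for the undisturbed plant. In these cases, a sound certifier making at most $q$ queries certifies reward $n$ on at most a $4Cq\,e^{-cn}$ fraction of seeds.*

*Proof Sketch.* We measure the difference between two branches in a hidden arithmetic coordinate that the dynamics expand. Once this difference is large, the branches can never merge. If every policy must crash or produce such a split, compactness gives a uniform rate of splitting, which proves (2).

A policy that avoids both defines a continuous function from states to the hidden coordinate. Because the policy is memoryless, this function repeats locally at every scale. We rescale it until it is linear in as many directions as possible. Van der Waerden's theorem then gives a rational invariant subspace, which forces a power of $A$ to be Perron. The full proof is in Appendix A.3.

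**Corollary 1 (Dichotomy).** *Let $A$ be hyperbolic with $A_X$ diagonalizable, and let $\varepsilon/R,\nu/R>0$ be sufficiently small. Consider certifying reward $H$ on at least half of the seeds, with a finite action set independent of $H$. If $A$ is eventually Perron, some action set and policy allow this with $O(H)$ queries. Otherwise, every action set, policy and sound black-box certifier require $e^{\Omega(H)}$ queries.*

## 6 Examples and Discussion

**Examples.** The table lists the cost in Corollary 1.

| $A$ | Reason | Cost |
|---|---|---|
| $\sqrt2$ | its square is an integer | linear |
| $3/2$ | not an algebraic integer | exponential |
| $3+\sqrt2$ | its conjugate is smaller | linear |
| $3-\sqrt2$ | every power has a larger conjugate | exponential |
| $\operatorname{diag}(3-\sqrt2,\ 3+\sqrt2)$ | the larger conjugate is present | linear |
| $\operatorname{diag}(3-\sqrt2,\ 3-\sqrt2,\ 3+\sqrt2)$ | the larger conjugate has smaller multiplicity | exponential |

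Thus adding an uncoupled, more unstable coordinate can make certification exponentially cheaper. Both behaviours are dense among scalar gains above one, as roots of integers and non-integer rationals show. Only countably many of these gains have linear cost.

**Linearized CartPole.** With the standard Gym parameters and Euler step, the linearization has the unstable eigenvalue $\lambda=1+0.02\sqrt{646.8/41}$. Since $(\lambda-1)^2$ is a rational number in $(0,1)$, $\lambda$ is not an algebraic integer. Case (I) therefore applies to the disturbed linearization, for every finite set of forces.

**Robustness versus Certifiability.** Every plant has a truly robust policy. Round the observation to a fine grid and play $-A$ times the result, which gives $\underline J=H$ for small $\varepsilon,\nu$. On the exponential side of the dichotomy, polynomially many queries still certify only $O(\log H)$ reward. Retraining the Q-function or sharpening CROP's per-state radii cannot change this. On the other side, CROP-LoRe itself attains linear cost.

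**Limitations.** The lower bound concerns absolute worst-case reward and certifiers that assume nothing about the oracle. It does not cover model-based invariants, policies with unbounded memory, or statistical guarantees for randomized policies such as CROP's global smoothing. We give no explicit estimate of $c$. The upper bound may need many actions, and exact merging relies on exact arithmetic. We do not complete the classification for unstable Jordan blocks or eigenvalues of modulus one.

## 7 Related Work

**Reward Certification.** Exhaustive search over attacked actions appears in Oikarinen et al. (2021), in CROP, and in the safety certifier of J. Wu et al. (2022). Kumar et al. (2022) and Mu et al. (2024) avoid the search by certifying statistics of randomized policies. Zhao et al. (2027) survey the area. Lemma 1 uses the standard argument of altering an unqueried transition, as in planning lower bounds (Kearns et al., 2002). We know of no earlier characterization of certification cost that optimizes over policies and accounts for merging states.

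**Arithmetic in Dynamics and Control.** Number-theoretic conditions govern reachability in quantized control (Bicchi et al., 2002). The closest analogue of merging is *matching* for the maps $x\mapsto\beta x+\alpha \bmod 1$. Bruin et al. (2017) show that it requires $\beta$ to be an algebraic integer, and a Pisot number in the quadratic case. We allow all finite-action policies, and the criterion is different: $3+\sqrt2$ is not Pisot.

**Self-Affine Tilings.** Perron conditions on expansions are due to Lind (1984), Thurston (1989), Kenyon and Solomyak (2010), and Kwapisz (2016). Our lower bound borrows three ideas from Thurston and Kenyon–Solomyak: a function into conjugate coordinates, its linearity along eigenspaces, and small return vectors. Their theorem does not apply directly, since an arbitrary time-dependent policy supplies neither a tiling nor self-similarity. Compactness and van der Waerden's theorem replace these hypotheses. Our upper bound uses McShane's (1934) extension formula and the familiar device of labelling a point by its surrounding patch. It does not construct or require a self-affine tiling.

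**Conclusions.** On hyperbolic linear plants with diagonalizable unstable part, the best black-box worst-case certificate for a finite-action memoryless policy has linear or exponential cost. An arithmetic condition on the spectrum decides which.

## Appendix A: Proofs

Appendices A.1, A.2 and A.3 prove Lemma 1, Theorem 1 and Theorem 2, respectively. Auxiliary notation is local to each.

### A.1 Proof of Lemma 1

Soundness gives $\underline J\ge n$. For each state in $\mathcal S_{n-1}$, choose a triple $(n-2,s,u)$ leading to it, with $s\in\mathcal S_{n-2}$ and $u$ feasible. These triples are distinct.

Redirect one triple to a point outside the safe ball. The new oracle has $\underline J\le n-1$, so on it the certifier outputs at least $n$ with probability at most $1/4$. With the same random choices, the two executions agree unless that triple is queried. It is therefore queried on the original oracle with probability at least $1/4$. Summing over the triples gives $q\ge|\mathcal S_{n-1}|/4$. ∎

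### A.2 Proof of Theorem 1

We first construct a finite-memory controller for one block.

**Lemma 2.** *Let an integer matrix $M$ act as $G\oplus G'$ on $\mathbb R^d=X_0\oplus W$. Give $X_0$ a norm $|\cdot|$ and $W$ the maximum norm $\|\cdot\|$ in some basis. Suppose that $|Gx|\ge a|x|$ and $\|G'\|\le a/2$, with $a\ge2$. For every $b>0$, there is a controller with finitely many memory states and actions for*
$$x_{t+1}=Gx_t+u_t+w_t$$
*with the following property. If $x_0$, all disturbances and all observation errors have norm at most $b$, then $x_t$ is uniformly bounded. Moreover, for each fixed $x_0,w_0,w_1,\dots$, it takes a uniformly bounded number of values at each time.*

*Proof.* Let $P,P'$ be the projections onto $X_0,W$. Choose $K$ so that every point of $\mathbb R^d$ is within $K$ of some lattice point in both components.

*The graphs.* Starting from $h_0=0$, define maps $h_t:X_0\to W$, coordinate by coordinate, and sets $\Sigma_t$ by
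$$\Sigma_t=\{z\in\mathbb Z^d:\|P'z-h_t(Pz)\|\le2K\},\qquad h_{t+1}(x)_j=\min_{z\in\Sigma_t}\big[(G'P'z)_j+|x-GPz|\big]. \tag{3}$$
Suppose that $h_t$ is 1-Lipschitz. Rounding points of its graph shows that every point of $X_0$ is within $K$ of $P\Sigma_t$. Also,
$$\|P'(z-z')\|\le|P(z-z')|+4K\qquad(z,z'\in\Sigma_t). \tag{4}$$
Given $x$, choose $z'\in\Sigma_t$ with $|Pz'-G^{-1}x|\le K$. By (4), the term for $z$ in (3) exceeds the term for $z'$ by at least
$$\tfrac a2|P(z-z')|-2aK-2\|G\|K.$$
Hence only the finitely many $z\in\Sigma_t$ with
$$|Pz-G^{-1}x|\le K_1:=5K+4\|G\|K/a \tag{5}$$
matter. The minimum is attained, and $h_{t+1}$ is 1-Lipschitz because each coordinate is a minimum of 1-Lipschitz functions. This completes the induction.

*The controller.* Let $y_0=x_0$ and $y_{t+1}=Gy_t+w_t$. Put $R_0=\|G\|b+K+b$. We maintain
$$x_t=y_t-Pz_t,\qquad z_t\in\Sigma_t,\qquad |x_t|\le R_0, \tag{6}$$
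starting with $z_0=0$. On observing $o$, choose the lexicographically first $k\in\Sigma_{t+1}-Mz_t$ with $|Pk-Go|\le K$. Play $-Pk$ and set $z_{t+1}=Mz_t+k$. Since $|o-x_t|\le b$, this preserves (6).

*Finite memory.* Put $L=2(R_0+b+K_1)+K$. The controller stores only the patch
$$\{z\in\Sigma_t-z_t:\ |Pz|\le L\}.$$
By (4), there are finitely many possible patches.

Translating $\Sigma_t$ by $-z_t$ in (3) translates $\Sigma_{t+1}$ by $-Mz_t$. By (5), the patch therefore determines all $z\in\Sigma_{t+1}-Mz_t$ with $|G^{-1}Pz|\le L-K_1$. This includes every such point with $|Pz-Go|\le L+K$, since then
$$|G^{-1}Pz|\le R_0+b+(L+K)/2=L-K_1.$$
Thus the patch and $o$ determine both $k$ and the next patch, by a rule independent of $t$. Each patch offers finitely many choices of $k$, so the action set is finite.

*Counting.* Neither $y_t$ nor $\Sigma_t$ depends on the observation errors. By (4) and (6), two possible values of $z_t$ differ by at most $2R_0$ in $X_0$ and at most $2R_0+4K$ in $W$. Their number is therefore uniformly bounded. ∎

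**Proof of Part 1.** Let $A^p$ be Perron. For each Galois class and each $j\ge1$, take the unstable eigenvalues of $A^p$ in that class with multiplicity at least $j$. Each nonempty set of this kind is closed under complex conjugation. By the Perron condition, its members have strictly larger modulus than all remaining conjugates.

As $A_X$ is diagonalizable, $A_X^p$ is a direct sum of real blocks having these sets as simple spectra. Each block is similar to the dominant part of the companion matrix of its class. Choose a sufficiently large multiple $\ell$ of $p$. Then the $(\ell/p)$-th power of each companion matrix satisfies the norm conditions of Lemma 2.

Assume for now that the initial state, errors and disturbances have norm at most one, and write $x_t$ for the state. At multiples of $\ell$, run the controllers of Lemma 2 on their blocks. If their actions sum to $u\in X$, play $A_X^{-(\ell-1)}u$, followed by $\ell-1$ zero actions. Over one period, this gives the dynamics of Lemma 2 for a suitable $b=b(A)$.

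The $Y$-component is unaffected by the actions and stays bounded by hyperbolicity. We obtain a finite automaton, including a counter modulo $\ell$, under which $|x_t|\le R_1$ for some $R_1=R_1(A)$. For each seed and time, $x_t$ takes boundedly many values.

To remove the memory, assign offsets $c_i\in\mathbb R^N$ to the memory states, at mutual distance greater than $2R_1+2$. Give the initial memory state offset zero. On observing $o$, the policy finds the nearest $c_i$ and feeds $o-c_i$ to the automaton in state $i$. If the automaton returns action $u$ and memory state $i'$, the policy plays
$$u+c_{i'}-Ac_i.$$
On inputs where the automaton is undefined, it plays a fixed action.

By induction, $s_t=x_t+c_{i_t}$, where $i_t$ is the memory state, and every decoding is correct. So both $|s_t|$ and $|\mathcal S_t|$ are bounded in terms of $A$. Rescaling proves Part 1. By enlarging $C$, we may assume that it also holds at attack radius $3\varepsilon$.

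**Proof of Part 2.** The median of $|\zeta|$ is at most $\sqrt{2N}$. If $u$ is infeasible at radius $3\varepsilon$ and $\sigma$ is small, Gaussian concentration gives
$$\widetilde Q(s,u)\le\Pr[\sigma|\zeta|\ge3\varepsilon]\le\Phi\big(\sqrt{2N}-3\varepsilon/\sigma\big).$$
The largest smoothed value is at least $1/|U|$. The left side of (1) is thus at least
$$\tfrac32\varepsilon-\tfrac\sigma2\big(\sqrt{2N}-\Phi^{-1}(1/|U|)\big),$$
which exceeds $\varepsilon$ for small $\sigma$. CROP-LoRe therefore expands only actions that are feasible for $\pi$ at radius $3\varepsilon$, and Part 1 applies. ∎

### A.3 Proof of Theorem 2

We treat the disturbed plant in A.3.1–A.3.4 and the undisturbed plant in A.3.5.

#### A.3.1 Splits and exponential growth

Let $\Lambda\subset X$ be the additive group generated by the vectors $A^ju_X$, for $u\in U$ and $j\ge0$.

A *gauge* consists of a complete normed space $E$ over a valued field, an invertible linear map $T$ on $E$, and an additive map $\psi:\Lambda\to E$, such that for some $\mu>1$,
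$$\psi(A\xi)=T\psi(\xi),\qquad \|Tz\|\ge\mu\|z\|.$$
We write $\psi(x)$ for $\psi(x_X)$ when $x_X\in\Lambda$. Fix a gauge and put $\Theta=2\max_{u\in U}\|\psi(u)\|/(\mu-1)$.

For a word $v=(u_0,\dots,u_{k-1})$, let $D(v)=\sum_jA^{k-1-j}u_j$ be its contribution to the state. Two words of equal length are *split* if
$$\|\psi(D(v)-D(v'))\|>\Theta.$$
Appending one action to each word changes a value $x>\Theta$ of this norm into one that is at least $\mu x-(\mu-1)\Theta>x$. Split words thus stay split under all extensions. From a common state and with common disturbances, they end in different states.

We next reduce policies to finite data per step. Let $\rho=\min(\varepsilon,\nu)/8$, and fix a finite $\rho$-net $\mathcal O$ of the closed ball of radius $R+\nu$. A *table* consists of a point $o_0\in\mathcal O$ and maps $\tau_t:\mathcal O\to U$ for $t\ge0$. An action is *allowed* at $(t,s)$ if it equals $\tau_t(o)$ for some $o\in\mathcal O$ with $|o-s|<\varepsilon$.

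A table *fails by time $k$* if, for some start in $o_0+\frac\nu2\mathbb B$ and some disturbances in $\nu\mathbb B$, one of the following occurs:

- an allowed word of length at most $k$ ends outside the safe ball;
- two allowed words of the same length, at most $k$, are split.

**Lemma 3.** *If every table fails at some time, then (2) holds for the disturbed plant. It also holds, with the same constants, when $s_0$ is uniform on any translate of $\nu\mathbb B$.*

*Proof.* Failure by time $k$ depends only on $(o_0,\tau_0,\dots,\tau_{k-1})$. By König's lemma, all tables fail by a common time $k$. There are finitely many such prefixes. For each, the starts and disturbances witnessing failure form a nonempty open set. Its volume is therefore at least $\theta\operatorname{vol}(\nu\mathbb B)^{k+1}$, for a common $\theta\in(0,1]$.

Fix a policy and divide the times $0,\dots,n-1$ into $L=\lfloor n/(k+1)\rfloor$ blocks of $k+1$ steps, plus a remainder. Construct a random feasible path as follows. At the start of a block, inspect the current state and the next $k$ disturbances. If two feasible words of equal length at most $k$ are split, take the first such pair and choose between them with a fair coin. At all other steps, play the first feasible action in a fixed ordering of $U$.

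Call a block *successful* if it has a split pair, or a feasible word of length at most $k$ ending outside the safe ball. Let $S$ count the successful blocks.

Given the earlier blocks, the current block starts uniformly in some ball $z+\nu\mathbb B$, and its next $k$ disturbances are fresh. If $|z|>R+\nu$, success is certain. Otherwise, choose $o_0$ within $\rho$ of $z$, so that $o_0+\frac\nu2\mathbb B\subset z+\nu\mathbb B$. Restricting the policy to $\mathcal O$ gives a table whose allowed actions are feasible. The conditional probability of success is thus at least $\theta$, and
$$\mathbb E\,2^{-S}\le(1-\theta/2)^L.$$

Now fix a seed with $\underline J\ge n$. No feasible word leaves the safe ball before time $n$, so exactly $S$ coins are tossed. Different coin sequences end in different states of $\mathcal S_{n-1}$. If these sequences have probabilities $p_i$, then
$$\mathbb E[2^{-S}\mid\text{seed}]=\sum_ip_i^2\ge1/|\mathcal S_{n-1}|.$$
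The probability in (2) is consequently at most $m(1-\theta/2)^L$. ∎

#### A.3.2 Tables that never fail

Suppose that a table never fails. Let $\Omega_t$ be the set of states it reaches at time $t$, over all permitted starts, disturbances and allowed words. This set lies in the safe ball. If $t\ge1$ and $s$ is reached with last disturbance zero, then $s+\nu\mathbb B\subset\Omega_t$.

In the rest of this subsection, words are run with zero disturbances. From each $s\in\Omega_t$ there is an infinite allowed word, which always uses the nearest net point. Call it *canonical*. For any infinite allowed word from $(t,s)$, set
$$Z_t(s)=-\sum_{j\ge0}T^{-j-1}\psi(u_{t+j}).$$
No two allowed words split, so the $k$-th partial sums for two words differ by at most $\mu^{-k}\Theta$. Hence $Z_t(s)$ does not depend on the word. We have $\|Z_t\|\le\Theta/2$ and, for every allowed word $v$ of length $k$,
$$T^kZ_t(s)=Z_{t+k}\big(A^ks+D(v)\big)-\psi(D(v)). \tag{7}$$

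If the segment $[s,s']$ lies in $\Omega_t$, then
$$\|T^k(Z_t(s)-Z_t(s'))\|\le\Theta\Big(1+\rho^{-1}\max_{0\le j\le k}|A^j(s-s')|\Big). \tag{8}$$
Indeed, divide the segment into equal pieces whose images under $A^0,\dots,A^k$ have length at most $\rho$. The first $k$ canonical actions from one end of a piece are allowed from the other end. By (7), each piece contributes at most $\Theta$.

Powers of $A$ grow at most polynomially on $Y$. Letting $k\to\infty$ in (8) shows that
$$Z_t\text{ is constant on segments in $\Omega_t$ parallel to }Y. \tag{9}$$

From now on, negative powers of $A$ act on $X$. For $y\in X$ with $|y|<\nu/2$, let
$$f(y)=Z_0(o_0+y)-Z_0(o_0).$$
For any function $g$, define its *rescalings* by $g_t(y)=T^tg(A^{-t}y)$. Every bounded subset of $X$ lies in the domain of $f_t$ for all large $t$. Put $\kappa=\rho/(2\sup_{j\ge0}\|A_X^{-j}\|)$.

**Lemma 4 (Regularity and recurrence).** *There are a constant $C_0$, integers $m(\eta)$ for $0<\eta\le\kappa$, and finite sets $\Xi_L\subset\Lambda$ for $L>0$, with the following properties.*

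*(R1) On the domain of $f_t$, we have $\|f_t(y)-f_t(y')\|\le C_0(1+|y-y'|)$.*

*(R2) Let $y_1,\dots,y_{m(\eta)}\in X$ have diameter at most $L$. For every sufficiently large $t$, there are $i\ne j$ and $\xi\in\Xi_L$ such that $|y_i-y_j-\xi|\le\eta$ and*
$$f_t(y+\xi)=f_t(y)+\psi(\xi)\qquad\text{whenever }|y-y_j|\le\kappa.$$

*Proof.* (R1) follows from (8), applied at time zero with $k=t$.

For (R2), choose $k$ so that $\|A_X^{-j}\|L\le\rho$ for all $j\ge k$. For large $t$, put $x_i=o_0+A^{-t}y_i$. Define a word $v_i$ from $x_i$ by playing the first $t-k$ canonical actions of $x_1$, followed by $k$ canonical actions from the state reached.

This word is also allowed from $x_i+A^{-t}y$ whenever $y\in X$ and $|y|\le2\kappa$. Indeed, every state on that run is within $3\rho<\varepsilon$ of the net point used. Writing $s_i=A^tx_i+D(v_i)$, equation (7) gives
$$f_t(y_i+y)=Z_t(s_i+y)-\psi(D(v_i))-T^tZ_0(o_0)\qquad(|y|\le2\kappa). \tag{10}$$

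All $s_i$ lie in the safe ball. For a sufficiently large $m(\eta)$, the pigeonhole principle gives $i\ne j$ with
$$|(s_i-s_j)_X|\le\eta,\qquad |(s_i-s_j)_Y|\le\rho.$$
Set $\xi=(D(v_j)-D(v_i))_X$. The words differ only in their last $k$ actions, so $\xi$ lies in a finite set determined by $L$. Moreover, $e:=y_i-y_j-\xi$ equals $(s_i-s_j)_X$, so $|e|\le\eta$.

For $|y|\le\kappa$, the points $s_i+y-e$ and $s_j+y$ lie in $s_j+\nu\mathbb B$ and differ by a vector of $Y$. By (9), they have the same value of $Z_t$. Applying (10) to $y_j+y+\xi=y_i+y-e$ and to $y_j+y$ proves (R2). ∎

#### A.3.3 Case (I)

Let $\lambda$ be an unstable eigenvalue that is not an algebraic integer. The field $\mathbb K=\mathbb Q(\lambda)$ has a non-archimedean absolute value with $|\lambda|_*>1$. For algebraic $\lambda$, use a prime at which it has negative valuation. For transcendental $\lambda$, use the degree of rational functions. Raising this absolute value to a power, we may assume that $\mu=|\lambda|_*>\|A\|$.

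Choose a nonzero real-linear map $\phi:X\to\mathbb C$ with $\phi A=\lambda\phi$. The $\mathbb K$-span of $\phi(\Lambda)$ is finite-dimensional. Let $\psi(\xi)$ be the coordinate vector of $\phi(\xi)$ in a basis, regarded over the completion of $\mathbb K$ with the maximum norm. With $T$ equal to multiplication by $\lambda$, this is a gauge.

Suppose that a table never fails. By (R1),
$$\mu^t\|f(y)\|=\|f_t(A^ty)\|\le C_0(1+\|A\|^t|y|).$$
Thus $f=0$, and so every $f_t=0$. Choose $e\in X$ with $\phi(e)\ne0$, and apply (R2) to the points $y_i=ie$ with $\|\phi\|\eta<|\phi(e)|$. The resulting $\xi$ has $\phi(\xi)\ne0$ but $\psi(\xi)=0$, a contradiction. Every table fails, and Lemma 3 applies.

#### A.3.4 Case (II)

By Case (I), we may assume that all eigenvalues of $A_X$ are algebraic integers. As $A_X$ is diagonalizable, it is annihilated by a monic squarefree integer polynomial with nonzero constant term. Hence $\Lambda$ is a free abelian group of finite rank $d$.

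Write $\hat\xi\in\mathbb Z^d$ for the coordinates of $\xi\in\Lambda$. In these coordinates, $A$ acts by a nonsingular diagonalizable integer matrix $M$. The linear map $P:\mathbb R^d\to X$ defined by $P\hat\xi=\xi$ satisfies $PM=AP$.

Fix the modulus $r>1$ of an eigenvalue of $A$. Let $X_r$ and $X_{<r}$ be the spectral subspaces of $X$ for moduli equal to $r$ and less than $r$. Write $y^{\ge r}$ for the spectral component of $y$ with moduli at least $r$.

Let $E\subset\mathbb R^d$ be the spectral subspace of $M$ for moduli at least $r$, with spectral projection $\Pi$. Let $E_r$ be its part of modulus exactly $r$. In a suitable norm,
$$T=M|_E,\qquad\psi(\xi)=\Pi\hat\xi$$
is a gauge with $\mu=r$.

**Lemma 5 (Rigidity).** *If some table never fails for this gauge, there is $p\ge1$ with the following property. For every positive multiple $\ell$ of $p$, every eigenvalue $\lambda$ of $A^\ell$ of modulus $r^\ell$, and every conjugate $\gamma$ of $\lambda$ with $|\gamma|\ge r^\ell$,*
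$$\operatorname{mult}(\gamma,A^\ell)\ge\operatorname{mult}(\lambda,A^\ell).$$

This lemma settles Case (II). If it applied for every unstable modulus $r$, a common multiple $\ell$ of the resulting periods would make $A^\ell$ Perron. So for some $r$ every table fails, and Lemma 3 applies.

*Proof of Lemma 5.*

**Step 1: A compact family.** Apply $P$ to (7). Since $Z_k$ and the states $A^ks+D(v)$ are bounded, $A^k(PZ_0(s)-s^{\ge r})$ is bounded in $k$. As $A$ expands $X$, we get $PZ_0(s)=s^{\ge r}$. Thus $Pf_t(y)=y^{\ge r}$.

Let $\mathcal F$ consist of all $g:X\to E$ such that
$$g(0)=0,\qquad Pg(y)=y^{\ge r}, \tag{11}$$
and such that, for *every* $t\ge0$, the rescaling $g_t$ satisfies (R1) and the conclusion of (R2), with the constants of Lemma 4. For these functions,
$$\|T^k(g(y+h)-g(y))\|\le C_0(1+|A^kh|)\qquad(k\ge0). \tag{12}$$
This gives local boundedness and a common modulus of continuity. The same estimate holds for each $f_t$ on its domain.

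The defining properties pass to locally uniform limits. For (R2), this is because there are only finitely many choices of $(i,j,\xi)$ for given points. By Arzelà–Ascoli, $\mathcal F$ is compact and contains a limit point of $(f_t)$. It is invariant under rescaling and under the translations $g\mapsto g(y_0+\cdot)-g(y_0)$.

**Step 2: Linearity along $X_r$.** Divide (12) by $r^k$ and let $k\to\infty$. Every $g\in\mathcal F$ is then seen to be constant along $X_{<r}$. Along $X_r$ it is uniformly Lipschitz, with increments in $E_r$. Define
$$V(g)=\{h\in X:\ g(y+\tau h)=g(y)+\tau g(h)\ \text{ for all }y\in X,\ \tau\in\mathbb R\}.$$
This is a subspace on which $g$ is linear, and $V(g_t)=A^tV(g)$.

We claim that $X_r\subset V(g)$ for some $g\in\mathcal F$. Start with any $g\in\mathcal F$. Its weak derivative $\partial g$ along $X_r$ is bounded, with values in the linear maps from $X_r$ to $E_r$.

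We use the Lebesgue differentiation theorem for nonisotropic dilations (Stein, 1993, Chapter I). It gives that, for almost every $y_0$, the average of $\|\partial g-\partial g(y_0)\|$ over $y_0+A^{-t}(\mathbb B\cap X)$ tends to zero. Translate such a point to the origin. We have
$$\partial g_t(y)=T^t\,\partial g(A^{-t}y)\,A^{-t}.$$
By diagonalizability, the maps $r^{-t}T^t|_{E_r}$ and $r^tA^{-t}|_{X_r}$ are uniformly bounded. Hence $\partial g_t-T^t\partial g(0)A^{-t}\to0$ locally in $L^1$, and the constants $T^t\partial g(0)A^{-t}$ are bounded. A limit point of $(g_t)$ therefore has constant derivative along $X_r$, which proves the claim.

Among all $g\in\mathcal F$ with $X_r\subset V(g)$, fix one maximizing $\dim V(g)$. Write $V=V(g)$.

**Step 3: Periods near $X_r$ are linear directions.** Call $h$ a *local period* of a function if its increment by $h$ is constant on some ball of radius $\kappa$. We claim that there is $\eta>0$ such that, for all $t\ge0$,
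$$\text{every local period of $g_t$ within $\eta$ of $X_r$ belongs to }A^tV. \tag{13}$$

Suppose not. Then there are $t_n$ and local periods $h_n\notin V_n:=A^{t_n}V$ of $g_{t_n}$ whose distance from $X_r\subset V_n$ tends to zero. Subtracting a vector of $V_n$ from a local period gives a local period on the same ball. We may thus assume that $h_n\perp V_n$ and $0\ne h_n\to0$.

Translate the centres of these balls to the origin, obtaining functions $g^{(n)}\in\mathcal F$. Pass to a subsequence along which
$$g^{(n)}\to g',\qquad V_n\to V',\qquad h_n/|h_n|\to e.$$
Then $X_r\subset V'\subset V(g')$ and $e\perp V'$. For integers $j$ and points $y$ with $|y|,|jh_n|\le\kappa/2$,
$$g^{(n)}(y+jh_n)-g^{(n)}(y)=j\,g^{(n)}(h_n).$$
Take $j=\lfloor\tau/|h_n|\rfloor$ for a small fixed $\tau\neq0$. The left side converges, so $g^{(n)}(h_n)/|h_n|$ converges to some vector $b$. It follows that $g'(y+\tau e)=g'(y)+\tau b$ for all small $y,\tau$.

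Thus, near the origin, increments of $g'$ along $V''=V'+\mathbb Re$ are given by a fixed linear map. The same holds for $g'_t$ along $A^tV''$, on balls whose radii tend to infinity. Take a subsequence along which $g'_t$ and $A^tV''$ both converge. The limit function belongs to $\mathcal F$. Its space of linear directions contains the limit subspace, which contains $X_r$ and has dimension $\dim V+1$. This contradicts maximality and proves (13).

**Step 4: A rational invariant subspace.** Fix a basis $(e_a)$ of unit vectors of $X_r$. Choose $\eta\le\kappa$ satisfying (13). Take it so small that any vectors within $\eta$ of nonzero integer multiples of the respective $e_a$ have $X_r$-components forming a basis.

For each $t$ and $a$, apply (R2) for $g_t$ to the points $e_a,2e_a,\dots,m(\eta)e_a$. This gives a local period $\xi_{t,a}\in\Xi_{m(\eta)}$ within $\eta$ of a nonzero integer multiple of $e_a$, with increment $\psi(\xi_{t,a})$. By (13), $\xi_{t,a}\in A^tV$, so that increment also equals $g_t(\xi_{t,a})$. Therefore
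$$\Pi M^{-t}\hat\xi_{t,a}=g(A^{-t}\xi_{t,a})\in g(V). \tag{14}$$

Colour each $t$ by the tuple $(\xi_{t,a})_a$. There are finitely many colours. Van der Waerden's theorem states that every finite colouring of the natural numbers has arbitrarily long monochromatic arithmetic progressions. So some progression $t_0,t_0+p,\dots,t_0+dp$ has a single colour $(\xi_a)_a$. Put
$$F=\operatorname{span}_{\mathbb R}\{M^{-t_0-jp}\hat\xi_a:\ 0\le j\le d,\ \text{all }a\}.$$
This subspace is spanned by rational vectors. By Cayley–Hamilton, it is invariant under $M^{-p}$, hence under $M^p$. It has two further properties.

- *$P$ is injective on $F\cap E$.* By (14), $F\cap E$ lies in the subspace $g(V)$. If $Pg(h)=0$, then (11) gives $h\in X_{<r}$, and so $g(h)=0$.
- *$PF$ contains $X_r$.* It contains the vectors $A^{-t_0}\xi_a$, whose $X_r$-components span $X_r$. It is $A^p$-invariant, and the spectral projection onto $X_r$ is a polynomial in $A^p$.

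Let $\ell,\lambda,\gamma$ be as in the statement. Then
$$\operatorname{mult}(\lambda,A^\ell)\le\operatorname{mult}(\lambda,M^\ell|_F)=\operatorname{mult}(\gamma,M^\ell|_F)\le\operatorname{mult}(\gamma,A^\ell).$$
The first inequality uses $PF\supset X_r$. The equality holds because $M^\ell|_F$ has a rational characteristic polynomial. The last inequality uses $|\gamma|\ge r^\ell$ and injectivity on $F\cap E$. ∎

#### A.3.5 The undisturbed plant

Let $A$ be hyperbolic. We use the standard shadowing argument. Consider an auxiliary disturbed plant with noise radius $\omega$, attack radius $\varepsilon/2$ and safe radius $R+\varepsilon$. Start it at $s_0=z+w_{-1}$, where $z$ and $w_{-1}$ are independent and uniform on $(\nu+\varepsilon)\mathbb B$ and $\omega\mathbb B$. Conditioning on $z$ shows that (2) holds for this plant.

Define
$$e_t=\sum_{j\ge t}A^{t-1-j}(w_j)_X-\sum_{0\le j<t}A^{t-1-j}(w_j)_Y.$$
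By hyperbolicity, we can choose $\omega\le\varepsilon/2$ so that $|e_t|\le\varepsilon/2$ for all $t$. Since $e_{t+1}=Ae_t-w_t$, the sequence $s_t+e_t$ follows the undisturbed dynamics under the same actions.

Every feasible word of the auxiliary plant is therefore feasible for the undisturbed plant started at $s_0+e_0$. The shift $e_t$ does not depend on the word. Hence the event in (2) for the undisturbed plant implies the corresponding event for the auxiliary plant.

Finally, $|w_{-1}+e_0|\le\varepsilon$, so $s_0+e_0$ has constant density $1/\operatorname{vol}((\nu+\varepsilon)\mathbb B)$ on $\nu\mathbb B$. This proves (2) for the undisturbed plant, with $C$ multiplied by $(1+\varepsilon/\nu)^N$. The statement about certifiers follows from Lemma 1 with $m=4q$. ∎
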